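\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage,parskip,float,tikz}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{claim}{Claim}

\newcommand{\FPNP}{\ensuremath{\mathrm{FP}^{\mathrm{NP}}}}
\newcommand{\PNP}{\ensuremath{\mathrm{P}^{\mathrm{NP}}}}

\title{On the Exact Complexity of Fair Core Imputations\\ of the $b$-Matching Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A core imputation satisfies every sub-coalition, yet it may treat individual agents very unequally. The usual remedy is to select a maximin, minimax, leximin or leximax imputation from the core. For the bipartite $b$-matching game in which edges may be used repeatedly, Gangam, Taherijam and Vazirani \cite{GTV} proved that computing these imputations is NP-hard. They also stated that recognizing the leximin or leximax imputation is co-NP-complete.

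We determine the exact complexity of both tasks. For each of the four criteria, recognition is DP-complete and computation is \FPNP-complete. In particular, recognition is not in co-NP unless NP $=$ co-NP.

Both results hold when all capacities are 1 or 3, all weights are integers at most 33, and all degrees are at most 8. In such games it is \FPNP-hard even to find the shares of a fair core imputation up to an additive error of $1/3$. With numbers written in binary, both completeness results also hold on subdivided stars. On stars, and for capacities at most 2, both tasks take polynomial time.
\end{abstract}

\section{Introduction}

The core of a bipartite $b$-matching game is never empty, and LP duality finds a point in it efficiently. That point can leave some agents with nothing. One would prefer a \emph{fair} core imputation: one that maximizes the smallest share (maximin), minimizes the largest share (minimax), or refines one of these goals lexicographically (leximin, leximax).

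Gangam, Taherijam and Vazirani \cite{GTV} proved that core membership in this game is co-NP-complete, even for the equal split. The equal split is fair whenever it is in the core, so fair core imputations are co-NP-hard to recognize and NP-hard to compute. Their reduction starts from knapsack and uses exponentially large numbers. This leaves open how hard the fairness problems really are, and whether they stay hard when the numbers are small.

The second result listed in \cite{GTV} says that recognizing the leximin or leximax core imputation is co-NP-\emph{complete}, but only hardness is proved there. We show that membership in co-NP fails unless NP $=$ co-NP. An imputation may be fair only because a sub-coalition that is hard to find blocks every improvement, and this makes recognition NP-hard as well. Computation is harder still: one fair core imputation can hold the answers to polynomially many adaptive NP queries, even when every number in the game is bounded by a constant.

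\textbf{Results:} The following hold for the edge-unconstrained bipartite $b$-matching game and for each of the four criteria.
\begin{enumerate}
\item Recognizing a fair core imputation is DP-complete, even if all capacities are 1 or 3, all weights are integers at most 33, and all degrees are at most 8 (Theorem~\ref{thm:dp}).
\item Computing a fair core imputation is \FPNP-complete under the same restrictions. This remains true if each share is only required up to an additive error of $1/3$ (Theorem~\ref{thm:fpnp}).
\item Both problems are solvable in polynomial time if all capacities are at most 2, or if the graph is a star (Theorem~\ref{thm:easy}). If the edges of the star may be subdivided once, and numbers are written in binary, they are again DP-complete and \FPNP-complete (Theorem~\ref{thm:spider}).
\end{enumerate}

\section{Related Works}

The closest work is \cite{GTV}. We use two things from it: the description of the core on stars, and the idea of giving each vertex a partner with which it divides a fixed sum. The hardness proof for fair imputations in \cite{GTV} reduces to a single membership test, so it cannot go beyond co-NP. Our games are built so that the minimax criterion itself solves a linear program with exponentially many constraints.

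Leximin and leximax core imputations of the assignment game can be found in polynomial time \cite{Vaz}. For max-flow and MST games they are NP-hard to find \cite{GGSV}. The same paper gives efficient algorithms for these two games and the $b$-matching game when only imputations derived from dual solutions are allowed.

In the edge-constrained $b$-matching game, each edge is used at most once. There, core membership is co-NP-complete for capacity 3 and polynomial for capacities at most 2 \cite{BKPW,SV}. The nucleolus \cite{KTZ} and the nucleon \cite{AC} of that game are NP-hard for capacities at most 3. Completeness for \PNP{} is known for the nucleolus of other compactly represented games, with weights written in binary \cite{GMPS15}. We know of no earlier DP-hardness or \FPNP-hardness result for fair core imputations of either $b$-matching game.

Several standard ideas enter the proofs. Helly's theorem gives short certificates for core emptiness in \cite{GMPS11}, and we use it for optimality. Sums of the smallest coordinates are a known way to linearize the leximin order \cite{OS}. Our selector gadget adapts the reduction for paths with forbidden pairs \cite{GMO}. Repeated doubling is a classical way to remove large coefficients from a linear program \cite{Itai}.

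\section{Preliminaries}

Let $G=(U,V,E)$ be a bipartite graph with agent set $N=U\cup V$, non-negative rational edge weights $w$, and positive integer capacities $b$. Numbers are written in binary. A \emph{$b$-matching} is a multiset $M$ of edges with at most $b_v$ edges at each vertex $v$, counted with multiplicity.

\begin{definition}
In the \emph{$b$-matching game}, the worth $\nu(S)$ of $S\subseteq N$ is the largest weight of a $b$-matching in $G[S]$. A \emph{profit share} is a vector $p\in\mathbb{R}_+^N$, and it is an \emph{imputation} if $p(N)=\nu(N)$. A coalition $S$ is \emph{unstable} if $p(S)<\nu(S)$. The \emph{core} consists of the imputations with no unstable coalition.
\end{definition}

Each $\nu(S)$ is computable in polynomial time, and the core is non-empty \cite{SLG}. Since shares are non-negative, $p$ has no unstable coalition exactly when $p(S)\ge w(M)$ for every connected $b$-matching $M$ with vertex set $S$.

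\begin{definition}
A core imputation is \emph{maximin} if it maximizes the smallest share over the core, and \emph{minimax} if it minimizes the largest share. It is \emph{leximin} if its ascending list of shares is lexicographically largest, and \emph{leximax} if its descending list is lexicographically smallest.
\end{definition}

Throughout, \emph{fair} refers to any fixed one of these four criteria. The leximin and leximax core imputations are unique \cite{Vaz}. Two sorted lists are compared at the first value whose multiplicities differ. Hence, when comparing two imputations, we may ignore agents on which they agree.

\begin{definition}
A game is \emph{paired with total $T$} if its agents are partitioned into pairs of \emph{partners} $\{v,v'\}$, each of worth $T$, and some profit share giving $T$ to every pair has no unstable coalition.
\end{definition}

\begin{observation}\label{obs:paired}
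In a paired game, every core imputation gives $T$ to every pair. Maximin coincides with minimax, and leximin coincides with leximax.
\end{observation}

\begin{proof}
The definition forces $\nu(N)=T|N|/2$. In the core each pair gets at least $T$, and hence exactly $T$. So subtracting each entry of the ascending list from $T$ gives the descending list.
\end{proof}

The class DP consists of the intersections of an NP language with a co-NP language \cite{PY}. For any NP-complete $L$, the language $\{(x,y):x\in L,\ y\notin L\}$ is DP-complete. We use this for \textsc{Partition} and \textsc{3-Coloring}.

The class \FPNP{} consists of the functions computable in polynomial time with an NP oracle, and \PNP{} is its decision version. We call a search problem \FPNP-complete if it can be solved in this way, and every function in \FPNP{} can be computed in polynomial time with one call to any solver for it. We reduce from the following problem.

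\begin{center}
\begin{tabular}{|l|p{11cm}|}
\hline
\multicolumn{2}{|c|}{\textsc{Maximum Satisfying Assignment}}\\ \hline
\textbf{Instance:} & A satisfiable CNF formula $\varphi$ on $n\ge1$ ordered variables, with at most three literals per clause.\\ \hline
\textbf{Output:} & Its lexicographically largest satisfying assignment $\sigma^*\in\{0,1\}^n$.\\ \hline
\end{tabular}
\end{center}

For arbitrary formulas, Krentel \cite{Kre} proved that finding this assignment is \FPNP-complete and that deciding its last bit is \PNP-complete. The restrictions above lose nothing. Replace a formula $\varphi$ by $\neg y\vee\varphi$, where $y$ is a new first variable, and convert it to 3-CNF with the auxiliary variables placed last.

\section{Upper Bounds}

In this section $n=|N|$. Let $L_k(p)=\min_{|S|=k}p(S)$ be the sum of the $k$ smallest shares. This is a concave function of $p$. For an imputation, the $k$ largest shares sum to $\nu(N)-L_{n-k}(p)$. Thus the four criteria lexicographically maximize
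\[
(L_1),\qquad (L_{n-1}),\qquad (L_1,\dots,L_{n-1}),\qquad (L_{n-1},\dots,L_1),
\]
respectively. For a family $\mathcal S$ of coalitions, let $C(\mathcal S)$ be the set of imputations under which no member of $\mathcal S$ is unstable.

\begin{lemma}\label{lem:ellipsoid}
Given a separation oracle for $C(\mathcal S)$, a best point of $C(\mathcal S)$ under any of the four criteria can be found in polynomial time.
\end{lemma}

\begin{proof}
Consider the non-empty polytope
\[
Q=\{(p,t):\ p\in C(\mathcal S),\ \ 0\le t_k\le p(S)\text{ for all }1\le k<n\text{ and }|S|=k\}.
\]
Its inequalities have polynomial bit size, and the new ones are separated by sorting. For such a polytope, linear optimization reduces to separation in polynomial time \cite{GLS}. Maximize the relevant $t_k$ in order, fixing each at its optimum. The successive feasible sets are faces of $Q$. So each optimum is a coordinate of a vertex of $Q$, and has polynomial bit size.
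\end{proof}

\begin{theorem}\label{thm:upper}
Recognizing a fair core imputation is in DP, and one can be computed in polynomial time with an NP oracle.
\end{theorem}

\begin{proof}
With an NP oracle, prefix search finds an unstable coalition if there is one. Lemma~\ref{lem:ellipsoid} then gives the second statement.

For the first, we claim that an imputation $p$ is a fair core imputation if and only if
\begin{enumerate}
\item[(i)] $p$ is in the core, and
\item[(ii)] for some family $\mathcal S$ of at most $n$ coalitions, no point of $C(\mathcal S)$ is strictly better than $p$.
\end{enumerate}
Condition (i) is in co-NP, and condition (ii) is in NP by Lemma~\ref{lem:ellipsoid}. They are sufficient because $C(\mathcal S)$ contains the core.

For necessity, let $B$ be the set of imputations strictly better than $p$. This set is convex. Indeed, given two points of $B$, take the first objective on which either differs from $p$. By concavity, a proper convex combination of the two is better than $p$ on this objective and no worse on the earlier ones.

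If $p$ is fair, then $B$ and the half-spaces $\{q:q(S)\ge\nu(S)\}$ have no common point in the $(n-1)$-dimensional space $q(N)=\nu(N)$. By Helly's theorem, some at most $n$ of these finitely many convex sets already have no common point. This gives (ii).
\end{proof}

\begin{theorem}\label{thm:easy}
Fair core imputations can be computed and recognized in polynomial time if $G$ is a star, or if all capacities are at most 2.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ellipsoid}, it suffices to separate over the core. On a star, an imputation is in the core if and only if $p_v\le\nu(N)-\nu(N\setminus\{v\})$ for every leaf $v$ \cite[Lemma 1]{GTV}.

Now let $b\le2$. A connected $b$-matching is a doubled edge, a path or a cycle. First test all coalitions of size two. If none is unstable, then $\ell(uv)=(p_u+p_v)/2-w_{uv}$ is non-negative whenever $b_u=b_v=2$. The profit of a cycle minus its weight equals its $\ell$-length, so cycles need no test. For a path from $s$ to $t$, the same difference equals its $\ell$-length plus $(p_s+p_t)/2$. For each choice of first and last edge, we minimize this by a shortest path computation on the capacity-2 vertices other than $s$ and $t$.
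\end{proof}

\section{Subdivided Star Graphs}

A \emph{subdivided star} is a star in which each edge has been subdivided at most once. The reductions for these graphs use large numbers, but they are short and show where the difficulty comes from.

\begin{theorem}\label{thm:spider}
On subdivided stars with weights and capacities written in binary, recognizing a fair core imputation is DP-complete and computing one is \FPNP-complete.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:upper}, only hardness remains. Take positive integer item sizes $b_1,\dots,b_m$, a positive integer target $b_0$, and integers $\rho_0,\dots,\rho_m\in[0,D]$, where $D\ge1$. Call $I\subseteq\{1,\dots,m\}$ a \emph{solution} if $\sum_{i\in I}b_i=b_0$.

Join a center $v_0$ to vertices $v_1,\dots,v_m$. For $0\le i\le m$, attach a pendant partner $v_i'$ to $v_i$, and give both capacity $b_i$. Put
\[
P=D+2D(m+1)\max_{0\le i\le m} b_i,\qquad y(v_i)=\frac{P+\rho_i}{b_i},\qquad y(v_i')=\frac{P-\rho_i}{b_i}.
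\]
Each edge $uv$ gets weight $y(u)+y(v)$. We identify a vector $z$ with the shares $p(v_i)=P+z_i$ and $p(v_i')=P-z_i$.

\begin{lemma}\label{lem:spider}
This game is paired with total $2P$, and its fair core imputations have $\|z\|_\infty\le D$. A vector with $\|z\|_\infty\le D$ is in the core if and only if
\begin{equation}\label{eq:spider}
z_0+z(I)\ge\rho_0+\rho(I)\qquad\text{for every solution }I.
\end{equation}
\end{lemma}

\begin{proof}
Let $\|z\|_\infty\le D$, and let $M$ be a connected $b$-matching with vertex set $S$ and degrees $d_v$. Then
\[
p(S)-w(M)=\sum_{v\in S}\bigl(p_v-b_vy(v)\bigr)+\sum_{v\in S}(b_v-d_v)\,y(v).
\]
Each pair contributes at least $-2D$ to the first sum, and every $y(v)$ is at least $2D(m+1)$. So the difference is non-negative unless $M$ saturates every vertex of $S$.

If it does, then $S$ is a pair of partners, or consists of $v_0$ and the vertices of a solution $I$. In the first case the difference is 0. In the second it is $z_0+z(I)-\rho_0-\rho(I)$, and every solution arises in this way. So \eqref{eq:spider} holds exactly when no coalition is unstable. The vector $z=\rho$ satisfies \eqref{eq:spider}. Hence the game is paired, and the largest share in a fair core imputation is at most $P+D$.
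\end{proof}

\textbf{Recognition.} Take two instances of \textsc{Partition}: positive integers $\alpha_i$ with sum $2A$, and positive integers $\beta_j$ with sum $2B$, where $A,B$ are positive integers. Our items have sizes $\alpha_i$ and $(2A+1)\beta_j$, with one extra item of size $(2A+1)B$. The target is $A+(2A+1)B$. Reducing modulo $2A+1$ shows that a solution consists of a solution of the first instance, together with either the extra item or a solution of the second instance.

Let $D=1$ and let all $\rho_i=1$. The candidate $z$ is 0 on the $\beta$-items and 1 elsewhere. There are three cases.
\begin{itemize}
\item The first instance has no solution. Then the equal split is in the core, so $z$ is not fair.
\item Both instances have solutions. Then $z$ violates \eqref{eq:spider}.
\item Only the first instance has a solution. Then $z$ is in the core. Apply \eqref{eq:spider} to this solution and to its complement among the $\alpha$-items, each with the extra item. It follows that the leximax core imputation agrees with $z$ outside the $\beta$-pairs. On those pairs $z$ splits equally, so $z$ is leximax.
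\end{itemize}
By Observation~\ref{obs:paired}, this proves DP-hardness for all four criteria.

\textbf{Computation.} Given $\varphi$, we use the standard encoding as a subset sum instance, padded so that all solutions have the same size. Sizes are written in base 10. There is a choice digit for each variable and each clause, and a counting digit for each clause.

Each literal is an item with a 1 in the choice digit of its variable, and a 1 in the counting digit of each clause containing it. Each clause has three items, with a 1 in its choice digit and with 0, 1 or 2 in its counting digit. The target has 1 in every choice digit and 3 in every counting digit. No carries occur. So solutions correspond to satisfying assignments, and each has $k$ items, where $k$ is the number of choice digits.

Let $\rho$ be $(k+1)2^{n-i}$ on the positive literal of variable $i$, and 0 elsewhere. Let $D=(k+1)2^n$ and $\Theta=\sum_i2^{n-i}\sigma^*_i$. Inequality \eqref{eq:spider} for $\sigma^*$ forces $\|z\|_\infty\ge\Theta$, and the constant vector $z\equiv\Theta$ is in the core. So the largest share in any fair core imputation is $P+\Theta$, which reveals $\sigma^*$.
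\end{proof}

\section{General Bipartite Graphs}

We now remove the large numbers. Call a game \emph{bounded} if all capacities are 1 or 3, all weights are integers at most 33, and all degrees are at most 8.

\subsection{Core imputations of hub games}

A \emph{hub game} is a bipartite $b$-matching game with three kinds of vertices, each with a \emph{base value} $r_v$. \emph{Hubs} have capacity 3 and base 18. Each hub has a pendant partner of capacity 3 and base 15. \emph{Tokens} have capacity 1 and come in pairs of partners, whose bases are integers in $[14,19]$ summing to 33. Whenever we create a hub or a token, its partner is created with it on the opposite side. The edges are as follows, and every hub has exactly one key edge. The token on that edge is the \emph{key} of the hub.

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Edge & Joins & Weight\\ \hline
partner edge & a hub and its partner & $11$\\
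partner edge & a token and its partner & $33$\\
link & two hubs & $10$\\
key edge & a hub and a token $a$ & $r_a+8$\\
end edge & a hub and a token $a$ & $r_a+5$\\ \hline
\end{tabular}
\end{center}

A \emph{block} is a connected component of the graph of hubs and links, together with the tokens adjacent to its hubs. A token may lie in several blocks.

\begin{definition}
A \emph{closed set} is the vertex set of a connected $b$-matching without partner edges in which every hub that appears is saturated and uses its key edge.
\end{definition}

Apart from its key edges, such a $b$-matching is a doubled link, a cycle of links, or a path that starts and finishes with an end edge. In the last case we call the closed set a \emph{route}. For a profit share $p$, we write $z=p-r$.

\begin{lemma}\label{lem:hub}
A hub game is paired with total 33, and has the following properties.
\begin{enumerate}
\item[(a)] Every core imputation has $z(S)\ge0$ for every closed set $S$.
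\item[(b)] Let a profit share give 33 to every pair and have $z(S)\ge0$ for every closed set $S$. If the negative values of $z$ in each block sum to at least $-3$, then it is in the core.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p$ be as in (b), and let $M$ be a connected $b$-matching with vertex set $S$. If $M$ uses a partner edge to full capacity, then $S$ is a pair and $w(M)=33=p(S)$. Assume otherwise. Tokens and partners of hubs have only one neighbor in $M$, so $S$ consists of vertices of one block and partners of hubs in $S$.

Charge the weight of $M$ to $S$ as follows. Each token is charged its base. A hub is charged 8 for its key edge, 5 for each use of a link or end edge, and 11 for each use of its partner edge.
\begin{itemize}
\item A hub that does not use its partner edge is charged 18 if it is saturated and uses its key edge. Otherwise it is charged at most 15.
\item A hub that uses its partner edge once or twice is charged at most $11+8+5=24$ or $22+8=30$, respectively. Its partner is then in $S$, and their bases sum to 33.
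\end{itemize}
So either $S$ is closed and $w(M)=r(S)$, or $w(M)\le r(S)-3$. In the first case $z(S)\ge0$. In the second case $z(S)\ge-3$, since the values of $z$ on a hub and its partner cancel. In both cases $p(S)\ge w(M)$, so $p$ has no unstable coalition.

Taking $p=r$ shows that the game is paired, and (b) follows. The charging also shows that $\nu(S)\ge r(S)$ for every closed set $S$, which gives (a).
\end{proof}

Both reductions use a block that we call a \emph{selector}. It is specified by $L\ge1$ \emph{stages}, each with one to three \emph{options}. An option is a non-empty list of distinct tokens on side $V$, and each token occurs in at most two options. A \emph{selection} picks one option from each stage so that no token is picked twice.

To build the selector, create hubs $j_0,\dots,j_L$ on side $V$. For each option $(a_1,\dots,a_q)$ of stage $i$, join $j_{i-1}$ to $j_i$ by a path of links through $2q-1$ new hubs. Exactly $q$ of these lie on side $U$, and they get the keys $a_1,\dots,a_q$. Every hub on side $V$ gets a new private key of base 18. Finally, join new tokens $s$ and $t$ to $j_0$ and $j_L$, respectively, by end edges.

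\begin{figure}[H]
\centering
\begin{tikzpicture}[yscale=0.8,
 h/.style={draw,circle,minimum size=0.8cm,inner sep=0pt},
 k/.style={draw,rectangle,minimum size=0.45cm,inner sep=1pt}]
\small
\node[h] (l) at (0,0) {$j_{i-1}$};  \node[h] (r) at (7,0) {$j_i$};
\node[h] (a) at (3.5,0.8) {};
\node[h] (b) at (1.75,-0.8) {}; \node[h] (c) at (3.5,-0.8) {}; \node[h] (d) at (5.25,-0.8) {};
\node[k] (ka) at (3.5,2.1) {$a_1$};
\node[k] (kb) at (1.75,-2.1) {$a_2$}; \node[k] (kc) at (3.5,-2.1) {}; \node[k] (kd) at (5.25,-2.1) {$a_3$};
\node[k] (kl) at (0,1.3) {}; \node[k] (kr) at (7,1.3) {};
\draw (l)--(a)--(r); \draw (l)--(b)--(c)--(d)--(r);
\draw[dashed] (a)--(ka) (b)--(kb) (c)--(kc) (d)--(kd) (l)--(kl) (r)--(kr);
\end{tikzpicture}
\caption{A stage with options $(a_1)$ and $(a_2,a_3)$. Circles are hubs, squares are keys, and unlabeled keys are private. Partners are not shown.}
\end{figure}

The selector is bipartite and has degrees at most 8, counting partner edges. A route runs from $s$ to $t$ through one option of each stage, and its keys are distinct because tokens have capacity 1. So routes correspond exactly to selections. All other closed sets of the selector avoid $s$ and $t$. Also, any two linked hubs form a closed set with their keys, which lie on opposite sides and are therefore distinct.

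\subsection{Recognizing fair core imputations}

\begin{theorem}\label{thm:dp}
Recognizing a fair core imputation is DP-complete, even in bounded games.
\end{theorem}

\begin{proof}
Let $H_1,H_2$ be non-empty graphs without isolated vertices. We construct an imputation that is a fair core imputation exactly when $H_1$ is 3-colorable and $H_2$ is not.

Build one selector for each graph. It has a token $(e,c)$ of base 18 for each edge $e$ and color $c\in\{1,2,3\}$. It has a stage for each vertex $v$, whose option $c$ lists the tokens $(e,c)$ with $e$ incident to $v$. Selections are then the proper 3-colorings. In the first selector, $s$ has base 19 and $t$ has base 18. In the second, both have base 17. The game is the disjoint union of the two selectors with their partners, and it is bounded.

The options of a stage have equal length. So all routes of the first selector have the same number $R$ of vertices, and $R$ can be read off from these lengths. The candidate $p$ pays
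\begin{itemize}
\item $18+1/R$ to all hubs and keys of the first selector, and to its $s$ and $t$;
\item $18$ to all hubs and keys of the second selector, and $33/2$ to its $s$ and $t$;
\item the remainder of 33 to each partner.
\end{itemize}

\textbf{Case (i): $H_2$ is 3-colorable.} A route of the second selector has $z$-sum $-1$. So $p$ is not in the core.

\textbf{Case (ii): neither graph is 3-colorable.} There are no routes. Replace $18+1/R$ by 18 and adjust the partners. By Lemma~\ref{lem:hub}(b), the result is in the core, and its largest share is smaller. So $p$ is not fair.

\textbf{Case (iii): only $H_1$ is 3-colorable.} Every route has $z$-sum $R\cdot(1/R)-1=0$. The other closed sets contain no negative value, and the negative values in each block sum to at least $-1$. So $p$ is in the core.

Let $q$ be the leximax core imputation. Its shares are at most $18+1/R$, and it pays each route at least $18R+1$. So it pays exactly $18+1/R$ to each vertex on a route. By permuting the colors, we see that every hub and key of the first selector lies on a route. Hence $q=p$ on the first selector and its partners.

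Ignoring these agents, the remaining shares of $q$ are at most 18. Any two linked hubs of the second selector and their keys receive at least 72 in total, so each receives 18. Only the two pairs containing $s$ and $t$ remain, and $p$ splits them equally. Hence $q=p$.

Observation~\ref{obs:paired} and Theorem~\ref{thm:upper} complete the proof.
\end{proof}

\begin{corollary}
Unless NP $=$ co-NP, recognizing the leximin (or leximax) core imputation is neither in NP nor in co-NP.
\end{corollary}

\subsection{Computing fair core imputations}

The reduction in Theorem~\ref{thm:spider} stores $\sigma^*$ in the digits of one huge share. In a bounded game we instead store each bit in the share of a separate agent.

\begin{theorem}\label{thm:fpnp}
Computing a fair core imputation is \FPNP-complete, even in bounded games. In such games, the same holds for computing a vector that is within $1/3$ of some fair core imputation in every coordinate.
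\end{theorem}

\begin{proof}
Given $\varphi$, we build a bounded game with agents $x_1,\dots,x_n$ such that every fair core imputation satisfies
\begin{equation}\label{eq:goal}
|p(x_i)-16-\sigma^*_i|\le1/8\qquad\text{for all }i.
\end{equation}
Since $1/8+1/3<1/2$, rounding then recovers $\sigma^*$. Together with Theorem~\ref{thm:upper}, this proves the theorem.

\textbf{A covering program.} For each satisfying assignment $\sigma$ of $\varphi$ and each $i$ with $\sigma_i=1$, let
\[
F(\sigma,i)=\{i\}\cup\{j<i:\sigma_j=0\}.
\]
Let $\mathcal F$ be the family of these sets. A \emph{cover} is a vector $\eta\in\mathbb R_+^n$ with $\eta(F)\ge1$ for all $F\in\mathcal F$. Its \emph{cost} is $\sum_i2^{-i}\eta_i$. Put $\theta=\sum_i2^{-i}\sigma^*_i$.

\begin{lemma}\label{lem:cover}
The vector $\sigma^*$ is a cover. Every cover $\eta$ of cost at most $\theta+\varepsilon$ has $\|\eta-\sigma^*\|_\infty\le2^n\varepsilon$.
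\end{lemma}

\begin{proof}
Consider $F(\sigma,i)$. If $\sigma^*_i=1$, it is covered. Otherwise $\sigma$ and $\sigma^*$ first differ at some $j\le i$. By maximality, $\sigma^*_j=1$ and $\sigma_j=0$. So $j<i$ and $j\in F(\sigma,i)$, and the set is again covered.

Now let $Z=\{j:\sigma^*_j=0\}$. For $i\notin Z$, the constraint for $F(\sigma^*,i)$ says that
\[
g_i:=\eta_i-1+\sum_{j\in Z,\ j<i}\eta_j\ \ge0.
\]
Substituting for these $\eta_i$, and using $\sum_{j<i\le n}2^{-i}=2^{-j}-2^{-n}$, we get
\[
\varepsilon\ \ge\ \sum_{i\notin Z}2^{-i}g_i+\sum_{j\in Z}\Bigl(2^{-j}-\sum_{i\notin Z,\ i>j}2^{-i}\Bigr)\eta_j\ \ge\ 2^{-n}\Bigl(\sum_{i\notin Z}g_i+\eta(Z)\Bigr).
\]
The last bracket is an upper bound on every $|\eta_i-\sigma^*_i|$.
\end{proof}

The game has two parts. A selector enforces the covering constraints, and a chain of small blocks ties the cost of the cover to the largest share.

\textbf{The selector.} Membership in $\mathcal F$ is verified from the witness $(\sigma,i)$ by a circuit of polynomial size. Convert this circuit to a formula $\psi$ with at most three literals per clause. It has variables $f_1,\dots,f_n$ and others, and an assignment to $f$ extends to a satisfying assignment exactly when it is the indicator vector of a set in $\mathcal F$.

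Create tokens $x_1,\dots,x_n$ of base 16, and a token of base 18 for each occurrence of a literal in $\psi$. Each variable of $\psi$ is a stage with options \emph{true} and \emph{false}. Each of these lists the occurrences that it falsifies. The option \emph{true} of $f_i$ also lists $x_i$. An option that would be empty gets a new token of base 18. Each clause is a stage with one option per literal, listing just that occurrence. The token $s$ has base 19, and $t$ has base 18.

A selection is a satisfying assignment of $\psi$ together with a true literal in each clause. So the sets $\{i:x_i\in S\}$, taken over all routes $S$, are exactly the members of $\mathcal F$. Let $\Lambda\ge3$ be the number of vertices of this block, and put
\[
m=2(n+\Lambda),\qquad K=m+2n,\qquad \delta=\frac{\theta}{2^{m+1}+1-2^{-n}}.
\]
Then $0\le\delta\le2^{-m-1}$. The number $\delta$ is used only in the analysis.

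\textbf{The chain.} For distinct tokens $a_1,a_2,a_3$ on one side, the \emph{triple} $[a_1,a_2,a_3]$ is a new hub with key $a_1$ and end edges to $a_2$ and $a_3$. These four vertices form a block, which is its own only closed set.

Create tokens $c_0,d_0,e$ of base 18, and tokens $c_k,d_k$ of base 16 for $1\le k\le K$. Recall that a prime denotes a partner. For each $1\le k\le K$, add two triples:
\begin{align*}
&[c_{k-1},x_i',c_k']\ \text{ and }\ [d_{k-1},x_i',d_k'] &&\text{if $k=m+2i$ with $1\le i\le n$ (a \emph{subtracting} step)},\\
&[c_{k-1},d_{k-1},c_k']\ \text{ and }\ [c_{k-1},d_{k-1},d_k'] &&\text{otherwise (a \emph{doubling} step)}.
\end{align*}
Finally, add the triple $[c_K,d_K,e]$.

Place $c_k,d_k$ on side $V$ for even $k$ and on side $U$ for odd $k$, and place $e$ on side $V$. Since $m$ is even and $x_i'\in U$, the tokens of each triple lie on one side. No token is in more than two triples. So this is a bounded hub game, and it is constructed in polynomial time.

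\begin{claim}\label{cl:exists}
Some core imputation has all shares at most $18+\delta$.
\end{claim}

\begin{proof}
Let $u_0=2\delta$. Put $u_k=2u_{k-1}$ at a doubling step, and $u_k=u_{k-1}-(\sigma^*_i-\delta)$ at the subtracting step $k=m+2i$. The choice of $\delta$ gives $u_m=2^{m+1}\delta=\sum_i2^{-i}(\sigma_i^*-\delta)$. By induction,
\[
u_{m+2j}=\sum_{j<i\le n}2^{j-i}(\sigma^*_i-\delta)\in[-\delta,1]\qquad\text{for }0\le j\le n.
\]
Hence $u_K=0$, and every $u_k$ lies in $[-2\delta,2]$.

Set $z=\delta$ on all agents of base 18. Set $z(s)=\delta-1$, $z(x_i)=\sigma^*_i$, and $z(c_k)=z(d_k)=u_k-\delta\in[-1,2]$. Give partners the opposite values. All shares then lie in $[15-\delta,18+\delta]$. We check the conditions of Lemma~\ref{lem:hub}(b).

In the selector, the only negative value is $z(s)\ge-1$. A closed set containing $s$ is a route. By Lemma~\ref{lem:cover}, it contains some $x_i$ with $z(x_i)=1$, so its $z$-sum is non-negative.

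In each triple, the $z$-sum is 0 by the recurrence for $u_k$ and the equation $u_K=0$. The hub has value $\delta$, and the three tokens have values in $[-2,2]$. If at most one value is negative, the negative values sum to at least $-2$. Otherwise the positive values sum to at most $2+\delta$, so the negative values sum to at least $-3$.
\end{proof}

\begin{claim}\label{cl:forces}
Every core imputation with all shares at most $18+\delta$ satisfies \eqref{eq:goal}.
\end{claim}

\begin{proof}
All agents of base 18 have $z\le\delta$, and $z(s)\le\delta-1$. Partners have opposite values of $z$. Put
\[
\xi_i=z(x_i),\qquad \bar u_k=\tfrac12\bigl(z(c_k)+z(d_k)\bigr)+\delta.
\]
Then $\bar u_0\le2\delta$. Apply Lemma~\ref{lem:hub}(a) to the two triples of step $k$ and average. This gives $\bar u_k\le2\bar u_{k-1}$ at a doubling step, and $\bar u_k\le\bar u_{k-1}-(\xi_i-\delta)$ at the step $k=m+2i$. The last triple gives $\bar u_K\ge0$. Therefore
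\begin{equation}\label{eq:cost}
0\ \le\ 2^{-n}\bar u_K\ \le\ 2^{m+1}\delta-\sum_i2^{-i}(\xi_i-\delta)\ =\ \theta-\sum_i2^{-i}\xi_i.
\end{equation}

Next apply Lemma~\ref{lem:hub}(a) to the selector. The routes give $\xi(F)\ge1-\Lambda\delta$ for all $F\in\mathcal F$. The hub with key $x_i$, a hub linked to it, and their two keys form a closed set, which gives $\xi_i\ge-3\delta\ge-\Lambda\delta$.

The sets in $\mathcal F$ are non-empty, so $\eta_i=\xi_i+\Lambda\delta$ defines a cover. By \eqref{eq:cost}, its cost is at most $\theta+\Lambda\delta$. Lemma~\ref{lem:cover} now yields
\[
|\xi_i-\sigma^*_i|\le(2^n+1)\Lambda\delta\le\Lambda\,2^{n-m}=2^{-n}\Lambda\,4^{-\Lambda}\le1/8.\qedhere
\]
\end{proof}

By Observation~\ref{obs:paired}, every fair core imputation is minimax. By Claim~\ref{cl:exists}, its shares are at most $18+\delta$. By Claim~\ref{cl:forces}, it satisfies \eqref{eq:goal}.
\end{proof}

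By \eqref{eq:goal}, agent $x_i$ receives more than $33/2$ exactly when $\sigma_i^*=1$. So the full difficulty already appears in a question about one agent.

\begin{corollary}
Deciding whether a given agent receives more than $33/2$ in the leximin (or leximax) core imputation of a bounded game is \PNP-complete.
\end{corollary}

\end{document}
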